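# SEARCH ON A STOCHASTIC ACYCLIC NETWORK WITH A FIXED NUMBER OF PHASES: EXACT APPROXIMATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher seeks a path of feasible edges from the root of a directed acyclic network to a target. Edges are feasible independently, with known probabilities. An edge can be explored, at a known cost, once its tail has been reached. On trees an index policy is optimal. We consider networks in which paths merge arbitrarily but contain at most $d$ edges of positive cost, for fixed $d$. Zero-cost edges and surely feasible edges are allowed.

Put $q_0=1$ and $q_h=1-\exp(-q_{h-1})$, and let $N$ be the number of paths ending at the target. A randomized policy finds a feasible path, or shows that none exists, at expected cost within a factor $(1+\varepsilon)(\ln N+\ln\ln N+O(1))/q_{d-1}$ of the optimum. Its running time is polynomial in the input length and $N$, and hence polynomial when paths have bounded length. Unless NP ⊆ BPP, no polynomial-time policy attains the factor $(1-\varepsilon)\ln N/q_{d-1}$, even when paths have at most $3d$ edges.

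If success earns a prize $R$ and quitting is allowed, a polynomial-time policy earns the optimal profit for the prize $q_dR$, up to an additive $\varepsilon R$. Under the same complexity assumption, $q_d$ cannot be increased.

**Key words:** Stochastic network; search theory; index policies; approximation thresholds; R&D scheduling.

## 0. Prologue

Rothblum and Van der Heyden [1995] model an R&D project as a tree whose edges are phases of work. Each phase has a cost and may prove infeasible. They attach to every edge an index, computed from that edge and its successors, and prove that it is optimal to explore the available edge of least index. They close by asking for a valuation of positions, and by proposing the general directed path problem as the next step. This paper takes up both questions on acyclic networks.

The difficulty is that different approaches may lead to the same later phase. Consider the following network, with root $s$ and target $t$.

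| Edges | Cost | Feasibility probability |
|---|---|---|
| $s\to a$ | 3 | 1 |
| $s\to b$ | 5 | 1 |
| $a\to x,\ b\to x,\ b\to y$ | 0 | 1 |
| $x\to t,\ y\to t$ | 0 | 1/2 |
| $s\to t$ | $Z$ | 1 |

When $Z=7$, it is optimal to begin with $s\to a$, at expected cost 6.5 against 6.75 for $s\to b$. When $Z=20$, it is optimal to begin with $s\to b$, at expected cost 10 against 10.5. The ranking of two edges thus depends on a third edge that succeeds neither of them.

We show that the recursion behind the tree indices remains useful if it is repeated in the current state of the search. Each additional phase replaces its performance guarantee $q$ by $1-\exp(-q)$. We then show that this loss is unavoidable in polynomial time, phase by phase.

The exact theory for forests was developed by Denardo, Rothblum and Van der Heyden [2004] and by Sethuraman and Tsitsiklis [2007]. Tan, Chin and Ling [2026] obtain an optimal index policy on series-parallel networks for a discounted objective. Boodaghians et al. [2020] solve Pandora's box problem under tree constraints, and prove constant-factor hardness under acyclic constraints. Angel et al. [2005] study the same exploration rule on particular families of graphs. We know of no earlier guarantee that depends only on $d$ and $N$ for general stochastic acyclic networks.

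The deterministic relative of our problem is the directed Steiner tree problem. The recursive greedy method of Zelikovsky [1997] and Charikar et al. [1999] loses a factor linear in the depth times a logarithm. Halperin and Krauthgamer [2003] proved hardness by composing covering problems in layers; see arXiv:2612.22610 for recent bounds. Our algorithm is a recursive greedy method and our lower bound is a layered composition. The contributions here are the comparison with fully adaptive stochastic policies and the agreement of the two leading constants at every depth.

Three further ideas are borrowed. For one phase, our profit guarantee has the form introduced by Sviridenko, Vondrák and Ward [2017]. Simulating part of a policy with private coins is standard in stochastic probing; see Gupta, Nagarajan and Singla [2017]. The comparison with a truncated optimal policy in Section 4 follows Im, Nagarajan and van der Zwaan [2016] and Feige, Lovász and Tetali [2004]. The latter paper is also the model for the construction in the Appendix.

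## 1. Introduction: Model Formulation and Statement of Main Results

A *network* is a directed acyclic graph, possibly with parallel edges, with a root $s$ and a target $t$. A *route* is a directed path from $s$ to $t$. Edges on no route are discarded. Each edge $e$ has a rational cost $c_e\ge0$ and is feasible with rational probability $p_e\in(0,1]$, independently of the other edges. It is *free* if $c_e=0$, *costly* otherwise, and *sure* if $p_e=1$. A *fallback* is a sure edge from $s$ to $t$.

A network has *$d$ phases* if no path contains more than $d$ costly edges. Let $N$ be the number of directed paths ending at $t$, including the trivial path. If there are $m$ edges and every path has at most $\ell$ of them, then $N\le(m+1)^\ell$.

A node is *reached* when a path from $s$ to it has been explored and found feasible. A *policy* explores edges one at a time, each at most once, and only edges with reached tails. It may use all previous outcomes and may toss coins of rational bias. The search is *complete* when $t$ has been reached or every route contains an edge found infeasible.

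Let $\mathrm{OPT}$ be the least expected cost of a policy that always completes the search. For a prize $R>0$, let
$$V(R)=\max\big\{R\cdot\Pr(t\text{ is reached})-\mathbb E[\text{cost}]\big\},$$
where the policy may quit at any time.

Define
$$q_0=1,\qquad q_h=1-\exp(-q_{h-1}).$$
This is the probability that a branching process with Poisson(1) offspring survives $h$ generations. Since $1/q_h-1/q_{h-1}\to1/2$, we have $q_h\sim2/h$. For $F\ge1$ put
$$\chi(F)=\inf_{y\ge3}\frac{1+\ln(Fy)}{1-1/y}.$$
Taking $y=3$ gives $\chi(1)<3.148$. Taking $y=3+\ln F$ gives $\chi(F)\le\ln F+\ln\ln F+O(1)$ as $F\to\infty$.

In the three theorems, $d\ge1$ and $\varepsilon\in(0,1)$ are fixed, networks have $d$ phases, and policies are randomized. Every lower bound assumes NP ⊄ BPP and holds even for networks whose paths have at most $3d$ edges.

**Theorem 1.1 (search cost).**

(a) Some policy, with running time polynomial in the input length and $N$, completes the search at expected cost at most $(1+\varepsilon)\,\chi(2N)\,\mathrm{OPT}/q_{d-1}$.

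(b) No polynomial-time policy completes the search at expected cost at most $(1-\varepsilon)(\ln N)\,\mathrm{OPT}/q_{d-1}$ on all networks with sufficiently large $N$.

For any fixed bound $\ell\ge3d$ on path length, the approximation threshold is therefore $\ln N/q_{d-1}$, including the leading constant.

**Theorem 1.2 (valuation).**

(a) Some polynomial-time policy has expected profit at least $V(q_dR)-\varepsilon R$ at the prize $R$.

(b) For every $\gamma>q_d$ there is $\varepsilon'>0$ such that no polynomial-time policy guarantees profit $V(\gamma R)-\varepsilon'R$ at the prize $R$.

**Theorem 1.3 (networks with a fallback).**

(a) If there is a fallback, some polynomial-time policy completes the search at expected cost at most $3.15\,\mathrm{OPT}/q_{d-1}$.

(b) On such networks, no polynomial-time policy attains the ratio $(\exp(1)-\varepsilon)/q_{d-1}$.

Section 2 proves two comparison lemmas. Section 3 gives the recursive algorithm, and Section 4 uses it to build complete policies. Section 5 proves the lower bounds, with one calculation deferred to the Appendix. Extensions, an example and conclusions follow.

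## 2. Gain and Profit of Partial Searches

In Sections 2–4 we replace each costly edge $e=(u,v)$ by two edges through a new node. The first is sure and costs $c_e$. The second is free and has probability $p_e$. This preserves $\mathrm{OPT}$, $V$ and the number of phases, and at most doubles $N$. Let $m$ be the resulting number of edges.

We explore every free edge as soon as its tail is reached. This loses nothing, since a policy may ignore the information. The only remaining decision is which costly edge to *buy* next.

A *state* is the set $S$ of reached nodes at such a decision point. Every free edge leaving $S$ is infeasible. A costly edge has been bought exactly when its head is in $S$. Given the history, edges with tails outside $S$ are still independent, with their original probabilities.

Fix a nondecreasing submodular function $f$ from node sets to $[0,1]$, computable in polynomial time. A *search from $S$* is a possibly randomized rule that buys edges and eventually stops. If it stops in $S'$, its *gain* is $f(S')-f(S)$. Its *profit at price $\rho$* is $\mathbb E[\rho\cdot\text{gain}-\text{cost}]$.

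For $B\subseteq S$, a search *avoids $B$* if it buys no edge with tail in $B$. We use the following notation.

- $W(S,B,\rho)\ge0$ is the largest profit of a search from $S$ that avoids $B$.
- $A(S,B)$ is the set of unbought costly edges with tails in $S\setminus B$.
- $S_e$ is the random state obtained from $S$ by buying $e$.

The largest profit of a search that buys $e$ first and avoids $S$ afterwards is
$$U(S,e,\rho)=\mathbb E\big[\rho\,(f(S_e)-f(S))+W(S_e,S,\rho)\big]-c_e.\tag{2.1}$$

The first lemma shows that a profitable search can be detected by examining one available edge at a time.

**Lemma 2.1.** $\displaystyle W(S,B,\rho)\le\sum_{e\in A(S,B)}\max\{U(S,e,\rho),0\}.$

**Proof.** Let $\pi$ be a search from $S$ avoiding $B$, and examine its free edges one at a time in a fixed order. Each new node is first reached through a particular edge. Following these edges backwards, we meet a unique edge leaving $S$. This edge belongs to $A(S,B)$, and we call it the *origin* of the node.

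Let $X_e$ be the set of nodes with origin $e$. Let $C_e$ be the amount spent on $e$ and on edges with tails in $X_e$. The cost of $\pi$ is $\sum_eC_e$. By submodularity, its gain is at most $\sum_e[f(S\cup X_e)-f(S)]$.

For fixed $e$, define a search $\pi_e$ that runs an imitation of $\pi$. When the imitation examines $e$, or an edge whose tail has origin $e$, it receives the real outcome, and $\pi_e$ buys that edge if it is costly. Every other edge is answered by a private coin with the appropriate probability. The imitation ignores any further real information.

Each answer is independent of the earlier answers, so the imitation has the law of $\pi$. By induction along the run, every node of $X_e$ is really reached, so the purchases are legal. Thus $\pi_e$ pays $C_e$ and gains at least $f(S\cup X_e)-f(S)$.

Until it buys $e$, if it ever does, $\pi_e$ only tosses coins. Afterwards it avoids $S$. Its profit is therefore at most $\max\{U(S,e,\rho),0\}$. Summing over $e$ proves the lemma. ∥

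**Lemma 2.2.** Let a search from $S$ end in $S'$ with history $\mathcal H$. Let $\pi$ be another search from $S$, avoiding $B$. Run on the same edge outcomes with independent coins, let $\pi$ end in $S^\pi$ at cost $C^\pi$. Then
$$\mathbb E\big[\rho\,(f(S'\cup S^\pi)-f(S'))-C^\pi\mid\mathcal H\big]\le W(S',B,\rho).$$

**Proof.** After the first search, replay $\pi$ from its beginning. Use recorded outcomes where they exist, and pay only for edges not yet bought. Given $\mathcal H$, this is a search from $S'$ that avoids $B$. It ends in $S'\cup S^\pi$ and costs at most $C^\pi$. ∥

## 3. The Ladder Algorithm

The *height* of a costly edge is the largest number of costly edges on a path that begins with it. A pair $(S,B)$ has *height at most $h$* if all edges of $A(S,B)$ do. Buying an edge makes available only edges of smaller height. Hence, if $(S,B)$ has height at most $h$ and $e\in A(S,B)$, then $(S_e,B)$ has height at most $h$ and $(S_e,S)$ has height at most $h-1$.

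The algorithm has two parameters, a positive integer $L$ and a rational $\delta>0$. Put $M=\lceil(m+1)^6/\delta^2\rceil$, $b_0=1$, $\eta_0=0$, and
$$b_h=1-\Big(1+\frac{b_{h-1}}L\Big)^{-L},\qquad \eta_h=m\eta_{h-1}+(L+1)\delta.$$
Then $0<b_h\le1$, and $b_h\to q_h$ as $L\to\infty$. Also $\eta_h\le(L+1)(m+1)^{h-1}\delta$.

The following procedures act on the current state, denoted $S$. The procedure $\mathrm{Ladder}_0$ does nothing. Let $h\ge1$.

**$\mathrm{Block}_h(e,r)$.** Set $B\leftarrow S$. Buy $e$, and then run $\mathrm{Ladder}_{h-1}(B,r)$.

**$\mathrm{Sweep}_h(B,r)$.**

*Step 1: Evaluation.* For each $e\in A(S,B)$ with $c_e\le r$, estimate the profit at price $r$ of $\mathrm{Block}_h(e,r)$ from the current state. Use the average of $M$ independent simulations.

*Step 2: Exploration.* If no estimate is positive, stop. Otherwise execute a block with a positive estimate, using fresh coins, and return to Step 1.

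**$\mathrm{Ladder}_h(B,\rho)$.** Put $r_j=\rho\,(1+b_{h-1}/L)^{j-L}$. Run $\mathrm{Sweep}_h(B,r_j)$ for $j=0,\dots,L-1$, in this order.

Simulations draw their own edge outcomes and incur no exploration cost. A sweep has at most $m+1$ rounds, so a block at level $h$ calls at most $L(m+1)(mM+1)$ blocks at level $h-1$. For fixed $h$ and $L$, the running time is polynomial in the input length and $1/\delta$.

A block plays the role of an edge together with its continuation-sequence in the tree algorithm. The rising price plays the role of the index.

**Lemma 3.1.** Let $(S,B)$ have height at most $h$.

(a) If $h\ge1$ and $\mathrm{Sweep}_h(B,r)$ takes $S$ to $S'$, then
$$\mathbb E[\text{cost}]\le r\,\mathbb E[f(S')-f(S)]+\delta r,\tag{3.1}$$
$$\mathbb E\,W(S',B,b_{h-1}r)\le(\delta+m\eta_{h-1})\,r.\tag{3.2}$$

(b) The profit of $\mathrm{Ladder}_h(B,\rho)$ at price $\rho$ is at least $W(S,B,b_h\rho)-\eta_h\rho$.

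**Proof.** For $h=0$, the set $A(S,B)$ is empty and (b) holds. Assume (b) for $h-1$, and write $b=b_{h-1}$.

*Proof of (a).* Let $\Pi(T,e)$ be the true profit at price $r$ of the randomized procedure $\mathrm{Block}_h(e,r)$, started in a state $T$ that arises during the sweep. The induction hypothesis, (2.1) and $b\le1$ give
$$\Pi(T,e)\ge U(T,e,br)-\eta_{h-1}r.\tag{3.3}$$

A simulated block buys only edges of cost at most $r$, so each sample lies in $[-mr,r]$. Given the past, each estimate therefore has expected absolute error at most $(m+1)r/\sqrt M$. Let $\xi$ be the sum of the absolute errors of the estimates in Step 1 of this sweep. There are at most $m(m+1)$ of them, so $\mathbb E\,\xi\le\delta r$.

The profit of the sweep is the expected sum of $\Pi(T,e)$ over the executed blocks. Each of these had a positive estimate, so the sum is at least $-\xi$. This proves (3.1).

Now let $e\in A(S',B)$. If $c_e>r$, then $U(S',e,br)<0$, since gains are at most 1. Otherwise the last estimate for $e$ was nonpositive. By (3.3), $U(S',e,br)$ is then at most the absolute error of that estimate plus $\eta_{h-1}r$. Lemma 2.1 gives $W(S',B,br)\le\xi+m\eta_{h-1}r$, which proves (3.2).

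*Proof of (b).* Let $\Gamma_j$ be the expected total gain of sweeps $0,\dots,j$, with $\Gamma_{-1}=0$. Note that $r_L=\rho$. By (3.1), the profit of the ladder is at least
$$r_L\Gamma_{L-1}-\sum_{j=0}^{L-1}r_j(\Gamma_j-\Gamma_{j-1})-L\delta\rho=\sum_{j=0}^{L-1}(r_{j+1}-r_j)\Gamma_j-L\delta\rho.\tag{3.4}$$

Take any search from $S$ avoiding $B$, with expected gain $G$ and expected cost $C$. Apply Lemma 2.2 after sweep $j$, at price $br_j$. By monotonicity of $f$ and (3.2),
$$br_j(G-\Gamma_j)-C\le(\delta+m\eta_{h-1})\rho.$$
Since $r_{j+1}-r_j=br_j/L$, averaging over $j$ gives
$$\sum_{j=0}^{L-1}(r_{j+1}-r_j)\Gamma_j\ge(r_L-r_0)G-C-(\delta+m\eta_{h-1})\rho.$$
Finally, $r_L-r_0=b_h\rho$. Substitute in (3.4) and maximize over the comparison search. ∥

**Proof of Theorem 1.2(a).** Let $f(S)=\mathbf 1\{t\in S\}$, and let $S_0$ be the random initial state. Then $V(\rho)=\mathbb E[\rho f(S_0)+W(S_0,\emptyset,\rho)]$. By Lemma 3.1(b), running $\mathrm{Ladder}_d(\emptyset,R)$ earns at least $V(b_dR)-\eta_dR$. The function $V$ is 1-Lipschitz. Choose $L$ with $|b_d-q_d|\le\varepsilon/2$, and then $\delta$ with $\eta_d\le\varepsilon/2$. ∥

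## 4. Construction of Complete Policies

To complete a search, we need a measure of progress that also covers the case in which no feasible route exists.

In general, let $F$ be the number of paths ending at $t$ in the subdivided network, so that $F\le2N$. Let $f(S)$ be the fraction of these paths that contain a node of $S$. This is a coverage function, hence nondecreasing and submodular. It is computed by counting paths after deleting $S$. When there is a fallback, take instead $F=1$ and $f(S)=\mathbf 1\{t\in S\}$.

Let $S^\infty$ be the random set of all nodes joined to $s$ by feasible paths, and put $\Delta(S)=f(S^\infty)-f(S)$. The policy does not observe $\Delta$.

**Lemma 4.1.** If the search is complete in state $S$, then $\Delta(S)=0$. Otherwise $1/F\le\Delta(S)\le1$.

**Proof.** With a fallback, $t\in S^\infty$, and completeness means $t\in S$. In the general case, $t\in S$ gives $f(S)=1$, so assume $t\notin S$.

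If the search is incomplete, take a route with no edge found infeasible. The edge following its last node in $S$ leaves $S$, so it is costly and therefore sure. The path from the head of that edge to $t$ misses $S$ and meets $S^\infty$. Hence $\Delta(S)\ge1/F$.

Conversely, suppose some path to $t$ misses $S$ and contains a node $v\in S^\infty$. Follow a feasible path from $s$ to $v$, and then the given path to $t$. No edge of this route has been found infeasible, so the search is incomplete. ∥

Let $c_{\min}$ be the least positive cost and $c_{\rm tot}$ the total cost of all edges. Fix a rational $\kappa\in(0,1/4)$, write $b=b_{d-1}$, and choose $\delta$ so that $\eta_d\le\kappa^2b/(2F)$.

**The Completion Algorithm.** Put $r_j=\kappa c_{\min}(1+\kappa)^j$, and let $J$ be least with $r_J\ge Fc_{\rm tot}$.

*Step 1.* For $j=0,\dots,J-1$, run $\mathrm{Sweep}_d(\emptyset,r_j)$ if the search is still incomplete.

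*Step 2.* Buy available edges until the search is complete.

For fixed $d$, $L$ and $\kappa$, the running time is polynomial in the input length and $F$.

**Lemma 4.2.** The expected cost of the Completion Algorithm is at most
$$\frac{(1+\kappa)(1+2\kappa)}{1-2\kappa}\cdot\frac{\chi(F)}{b}\cdot\mathrm{OPT}.$$

**Proof.** Condition on the initial state $S_{-1}$, and assume the search is incomplete there. Let $\pi^*$ be an optimal complete search from that state. Write $C^*$ for its random cost and $O=\mathbb E\,C^*\ge c_{\min}$.

Let $S_j$ be the state after iteration $j$ of Step 1. Let $I_j$ indicate that the search is then incomplete, with $I_{-1}=1$. Define
$$D_j=\mathbb E\,\Delta(S_j),\qquad Y=\kappa\sum_{j=0}^{J-1}r_jD_j.$$
Lemma 4.1 gives $\mathbb E\,I_j\le FD_j$. Consequently
$$\eta_d\sum_{j=0}^{J-1}r_j\,\mathbb E\,I_{j-1}\le\eta_d\Big(r_0+\frac{2FY}\kappa\Big)\le\kappa b\,(r_0+Y).\tag{4.1}$$

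*The cost of the algorithm.* Step 2 has expected cost at most $c_{\rm tot}\mathbb E\,I_{J-1}\le r_JD_{J-1}$. By (3.1), (4.1) and summation by parts,
$$\mathbb E[\text{cost}]\le\sum_{j=0}^{J-1}r_j(D_{j-1}-D_j)+\kappa b(r_0+Y)+r_JD_{J-1}\le(1+\kappa)(r_0+Y).\tag{4.2}$$

*Comparison with $\pi^*$.* Put $T_j=br_j$. Truncate $\pi^*$ just before a purchase that would take its cost above $T_j$. When $C^*\le T_j$, the truncated search is complete, so replaying it from $S_j$ gains $\Delta(S_j)$.

Apply Lemma 2.2 at price $T_j$, multiply by $I_j$, and take expectations. Since $I_j\le I_{j-1}$, inequality (3.2) gives
$$\mathbb E\Big[I_j\big(T_j\Delta(S_j)\mathbf 1\{C^*\le T_j\}-\min\{C^*,T_j\}\big)\Big]\le\eta_d\,r_j\,\mathbb E\,I_{j-1}.$$
Let $g(x)=2$ for $x<1$ and $g(x)=1/x$ for $x\ge1$. Using $\Delta(S_j)\le I_j$ on the event $C^*>T_j$, we obtain
$$T_jD_j\le\mathbb E\big[I_jT_j\,g(T_j/C^*)\big]+\eta_d\,r_j\,\mathbb E\,I_{j-1}.\tag{4.3}$$

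*Summation.* Let $Z=\max_{0\le j<J}I_jT_j$. The function $g$ is nonincreasing, so
$$\kappa\sum_jI_jT_j\,g(T_j/C^*)\le(1+\kappa)\,C^*\int_0^{Z/C^*}g(x)\,dx.$$
The function $z\mapsto\int_0^zg$ is concave and equals $2+\ln z$ for $z\ge1$. For any $y\ge3$, its tangent at $Fy$ therefore gives
$$\int_0^zg\le1+\ln(Fy)+\frac z{Fy}.$$
Also $Z\le T_0+\kappa\sum_jI_jT_j$, so $\mathbb E\,Z\le bF(r_0+Y)$.

Multiply (4.3) by $\kappa$, sum over $j$, and use (4.1). This gives
$$bY\le(1+\kappa)\big(1+\ln(Fy)\big)O+\Big(\frac{1+\kappa}y+\kappa\Big)b\,(r_0+Y).$$
Now $br_0\le\kappa O$ and $1-(1+\kappa)/y-\kappa\ge(1-2\kappa)(1-1/y)$. Hence
$$b\,(r_0+Y)\le\frac{1+2\kappa}{1-2\kappa}\cdot\frac{1+\ln(Fy)}{1-1/y}\cdot O.$$
Combine this with (4.2), take the infimum over $y$, and average over the initial state. ∥

Taking $\kappa$ small and $L$ large proves **Theorems 1.1(a) and 1.3(a)**.

## 5. Matching Lower Bounds

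We return to the unsubdivided model and use two known reductions. Each maps a 3-CNF formula $\varphi$, in polynomial time, to an integer $k$ and a set system with $n$ elements. In each, some $k$ sets cover all elements if $\varphi$ is satisfiable.

**Fact A** (Feige [1998]; Ezra, Feldman and Schlesinger [2024, Proposition 3.2]). For every fixed $\lambda>0$, there is such a reduction with the following property. If $\varphi$ is unsatisfiable, any $xk$ sets cover at most a fraction $1-\exp(-x)+\lambda$ of the elements.

The published statement allows any fixed upper bound on $x$. This suffices, since the assertion is trivial for $x\ge\ln(1/\lambda)$.

**Fact B** (Moshkovitz [2015]; Dinur and Steurer [2014]). For every fixed $\alpha>0$, there is such a reduction in which, if $\varphi$ is unsatisfiable, every cover has at least $(1-\alpha)k\ln n$ sets. One may require that $n\ge|\varphi|^{1/\alpha}$ and that there be at most $n^\alpha$ sets.

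The two size conditions come from the free parameter of that reduction. The number of sets is determined by the underlying projection game, while its partition system may have any sufficiently large polynomial size.

Call a network *$\beta$-limited* if every policy, including those that quit, reaches its target with probability at most $\beta$ times its expected cost.

**Lemma 5.1.** Insert a $\beta$-limited network between two nodes of a larger network, with its costs multiplied by $w$. Suppose its other nodes meet no outside edges. Then every policy spends on the copy, in expectation, at least $w/\beta$ times the probability that it *crosses* the copy, that is, finds a feasible route through it.

**Proof.** Answer all explorations outside the copy with private coins. The result is a policy for the copy alone, with the same expenditure there and the same crossing probability. ∥

A *$\beta$-link with $h$ phases* is a polynomial-time map from formulas $\varphi$ to networks $H$ with the following properties.

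1. $H$ has $h$ phases, has a fallback, and has no path of more than $3h-2$ edges. Its costs are bounded by a constant independent of $\varphi$.
2. If $\varphi$ is satisfiable, some policy reaches the target with certainty at expected cost at most 1.
3. If $\varphi$ is unsatisfiable, $H$ is $\beta$-limited.

A single sure edge of cost 1 is a 1-link with one phase.

Given a $\beta$-link and a rational $\lambda\in(0,1/2]$, apply Fact A to the same formula and build a *module* as follows. For each set $i$, join the root to a new node $v_i$ by a copy of $H$ with costs divided by $k$. Join $v_i$ by free sure edges to nodes representing the elements of set $i$. Join each element to the target by a free *final edge* of feasibility probability $\lambda/n$.

**Lemma 5.2.** If $\varphi$ is satisfiable, some policy for the module has expected cost at most 1 and success probability at least $1-\exp(-\lambda)\ge\lambda(1-\lambda)$. If $\varphi$ is unsatisfiable, a policy of expected cost $C$ has success probability at most $\lambda\,(1-\exp(-\beta C)+\lambda)$.

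**Proof.** In the first case, cross the $k$ copies belonging to a cover and explore all final edges.

In the second case, let $xk$ be the random number of copies crossed. Lemma 5.1 gives $\mathbb E\,x\le\beta C$. A final edge can be explored only if its element belongs to a crossed set. It is then feasible with probability $\lambda/n$. By Fact A, the success probability is at most $\lambda\,\mathbb E[1-\exp(-x)+\lambda]$. Apply Jensen's inequality. ∥

The tangent to $1-\exp(-\beta C)+\lambda$ at $C=1$ has positive slope and positive intercept. Rounding both upward gives positive rationals $\mu$ and $K$ such that
$$1-\exp(-\beta C)+\lambda\le\mu(K+C)\quad\text{for all }C\ge0,\tag{5.1}$$
$$\mu(K+1)\le1-\exp(-\beta)+2\lambda.\tag{5.2}$$

The next lemma converts the module back into a link. It is the counterpart of Lemma 3.1(b).

**Lemma 5.3.** For every $h\ge1$ and every rational $\beta>q_{h-1}$, there is a $\beta$-link with $h$ phases.

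**Proof.** The case $h=1$ was noted above. Given a $\beta$-link with $h$ phases, form an *arm* by placing a sure edge of cost $K$ before its module. Choose a constant $J$ with $(1-\lambda(1-\lambda))^J\le\lambda$. Put $J$ arms in parallel, together with a fallback of cost $1/(\lambda\mu)$. This adds one phase and three edges to the bound on path length.

Suppose $\varphi$ is unsatisfiable. A policy for one arm learns nothing before paying $K$. By Lemma 5.2 and (5.1), each arm is therefore $\lambda\mu$-limited. So is the fallback. By Lemma 5.1 and a union bound, the whole network is $\lambda\mu$-limited.

Suppose $\varphi$ is satisfiable. Try the arms in turn, using the policy of Lemma 5.2, and use the fallback if all fail. The expected cost is at most
$$Q=\frac{K+1}{\lambda(1-\lambda)}+\frac1\mu.$$

Dividing all costs by $Q$ gives a link with $h+1$ phases. By (5.2), its parameter is
$$\lambda\mu Q\le\frac{1-\exp(-\beta)+2\lambda}{1-\lambda}+\lambda.$$
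The right side tends to $q_h$ as $\beta\downarrow q_{h-1}$ and $\lambda\downarrow0$. ∥

In each reduction below, the total cost is polynomially bounded and the two cases are separated by at least a constant. A polynomial-time policy with the excluded guarantee could be simulated polynomially many times to estimate its performance. This would decide satisfiability with bounded error. It therefore suffices to exhibit the gaps.

**Proof of Theorem 1.2(b).** Choose $\beta>q_{d-1}$ and $\lambda>0$ with
$$\gamma(1-\lambda)>1-\exp(-\beta)+2\lambda.$$
Use the module of a $\beta$-link with $d$ phases, and set $R=1/(\lambda\mu)$. If $\varphi$ is unsatisfiable, Lemma 5.2 and (5.1) give $V(R)\le K$. If $\varphi$ is satisfiable, Lemma 5.2 and (5.2) give
$$V(\gamma R)\ge\frac{\gamma(1-\lambda)}\mu-1>K.$$
The gap is a constant independent of $\varphi$. Take $\varepsilon'R$ to be half of it. ∥

**Proof of Theorem 1.1(b).** Fix a $\beta$-link $H$ with $d$ phases and $\beta$ close to $q_{d-1}$. Its paths have bounded length, so at most $|\varphi|^c$ of them end at its target, for some constant $c$. Now choose a small rational $\alpha$ and apply Fact B. Build a network like the module, but leave the costs in the copies of $H$ unscaled and give each final edge probability $\alpha/n$. For large formulas,
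$$n\le N\le1+n+n^{1+\alpha}|\varphi|^c\le n^{1+(c+2)\alpha}.$$

If $\varphi$ is satisfiable, cross the copies belonging to a cover and explore every final edge. This completes the search, so $\mathrm{OPT}\le k$.

Suppose $\varphi$ is unsatisfiable. With probability at least $1-\alpha$, every final edge is infeasible. Each copy of $H$ has a fallback, so each final edge lies on a route whose other edges are sure. On this event, completion therefore requires exploring every final edge, and the crossed copies must form a cover. By Fact B and Lemma 5.1,
$$\mathrm{OPT}\ge\frac{(1-\alpha)^2\,k\ln n}{\beta}\ge\frac{(1-\alpha)^2}{1+(c+2)\alpha}\cdot\frac{k\ln N}{\beta}.$$
For suitable $\beta$ and $\alpha$, this exceeds $(1-\varepsilon/2)\,k\ln N/q_{d-1}$. ∥

Theorem 1.3(b) is proved in the Appendix.

## 6. Extensions

*Positive costs and uncertain edges.* The basic model of Rothblum and Van der Heyden has $c_e>0$ and $0<p_e<1$ on every edge. In the networks of Theorem 1.1(b), give free edges cost $\zeta$ and sure edges probability $1-\zeta$. The old and new outcomes can be coupled to agree with probability at least $1-m\zeta$. Hence $\mathrm{OPT}$ changes by $O(m\zeta(1+c_{\rm tot}))$, and the gap survives for inverse-polynomial $\zeta$.

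For paths of at most $\ell$ edges in that model, with $\ell\ge3$ fixed, the coefficient of $\ln N$ in the threshold thus lies between $1/q_{\lfloor\ell/3\rfloor-1}$ and $1/q_{\ell-1}$. Both are of order $\ell$.

*Other rewards.* Lemma 3.1 holds for every nondecreasing submodular $f$ and makes no use of the target. Consider Pandora's box problem with acyclic order constraints, in which a box can be opened after any one of its immediate predecessors. Suppose values are independent, nonnegative and finitely supported, and no chain contains more than $d$ boxes.

Represent a box by a sure edge carrying its cost, and precedence by free sure edges. For each possible value $v$ of a box with random value $X$, attach a free edge of probability $\Pr(X=v\mid X\le v)$ to a node worth $v$. The largest worth reached from the box has the law of $X$, and the edge outcomes can be sampled conditionally on the observed value. Let $f$ be the largest worth reached, divided by the largest possible value $v_{\max}$. For fixed $d$ and $\varepsilon$, the ladder then runs in polynomial time and earns at least
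$$q_d\,\mathbb E[\text{value selected by }\pi]-\mathbb E[\text{cost of }\pi]-\varepsilon v_{\max}$$
for every policy $\pi$. We do not claim a matching lower bound for this model.

## 7. An Example

Consider the one-phase network of the Prologue with $Z=20$. Use exact expectations and a fine price grid in the Completion Algorithm. At price $r$, the blocks beginning with $s\to a$ and $s\to b$ have profits $r/2-3$ and $3r/4-5$. The first becomes positive sooner, at $r=6$, and is executed.

If it fails, the profit of the second block falls to $r/2-5$, because $x$ has already been reached. That block is executed just above $r=10$, and the fallback just above $r=20$. The expected cost is 10.5, against the optimum 10. The loss comes from the overlap at $x$, which is the effect compounded in Lemma 5.3.

The first few thresholds are as follows.

| Phases $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
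| Coefficient $1/q_{d-1}$ of $\ln N$ | 1 | 1.582 | 2.134 | 2.673 |
| Valuation factor $q_d$ | 0.632 | 0.469 | 0.374 | 0.312 |

## 8. Conclusions and Discussion

When the options of a project merge, the loss incurred by efficient planning grows linearly with the number of phases. A single recursion, $q\mapsto1-\exp(-q)$, describes both what the algorithm achieves and what the reduction excludes. Random edges are what make the lower bound exact. Repeated attempts turn a small success probability into sure passage, so a hard network can serve as one edge of a larger network.

Three questions remain. With a fallback, the leading constant is located only between $\exp(1)$ and 3.15. When every edge is costly, the coefficient of $\ln N$ is determined only up to a constant factor. Finally, our running-time bound has an exponent of order $d^2$, so the algorithm establishes a threshold but is not a practical method for deep networks.

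## Appendix

**Proof of Theorem 1.3(b).** Fix a $\beta$-link with $d$ phases and an integer $\Lambda>3$. Let $1/\lambda\ge2$ be an integer, and put $J=\Lambda/\lambda$ and $Z=(1+\lambda)^J$. Place $J$ modules in parallel, multiplying the costs of module $j$ by $w_j=\lambda(1+\lambda)^j$. Add a fallback of cost $Z/\beta$.

If $\varphi$ is satisfiable, try the modules in order and then the fallback. Each module fails with probability at most $\exp(-\lambda)\le1/(1+\lambda)$. Hence
$$\mathrm{OPT}\le(1+\lambda)\Lambda+1/\beta.$$

Suppose $\varphi$ is unsatisfiable, and consider a policy that completes the search. At any time, let $x_jk$ be the number of copies of $H$ crossed in module $j$. Define the *weight* of the run as $\sum_jw_jx_j$, plus $Z$ if the fallback has been explored. Let $X$ be the final weight. By Lemma 5.1, the expected cost is at least $\mathbb E\,X/\beta$.

Fix the coins of the policy and the outcomes of all edges except the final edges of the $J$ modules. Consider the run in which all these final edges are infeasible. It must use the fallback. For $1\le C<Z$, take the part of this run before its weight first exceeds $C$. If all final edges explored in this part are in fact infeasible, the actual run has $X>C$.

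Let $x_j$ now refer to the end of this part, so that $\sum_jw_jx_j\le C$. By Fact A and the inequality $1-\lambda/n\ge\exp(-(1+\lambda)\lambda/n)$, the conditional probability that $X>C$ is at least $\exp(-(1+\lambda)\theta)$, where
$$\theta=\lambda\sum_j\big(1-\exp(-x_j)\big)+\lambda\Lambda.$$

Define $\psi(u)=\max_{x\ge0}\{1-\exp(-x)-ux\}$. This function is nonincreasing. It equals $1-u+u\ln u$ for $u\le1$ and vanishes for $u\ge1$. With $u_j=(1+\lambda)^j/C$ we have $\lambda\sum_ju_jx_j\le1$. Therefore
$$\theta-\lambda\Lambda\le1+\lambda\sum_{j=1}^J\psi(u_j)\le1+(1+\lambda)\int_{1/C}^1\frac{\psi(u)}u\,du=1+(1+\lambda)\Big(\ln C-2+\frac{2+\ln C}C\Big).$$
This bound does not depend on the conditioning.

Let $\lambda\to0$ with $\Lambda$ fixed. Then $Z\to\exp(\Lambda)$ and, uniformly for $1\le C<Z$,
$$\Pr(X>C)\ge\frac{\exp(1)}C\Big(1-\frac{2+\ln C}C\Big)-o(1).$$
Since $\int_1^\infty(2+\ln C)\,C^{-2}\,dC=3$, integration gives $\mathbb E\,X\ge\exp(1)(\Lambda-3)-o(1)$. The ratio between the two cases is thus at least
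$$\frac{\exp(1)(\Lambda-3)}{\beta\Lambda+1}-o(1).$$
Take $\beta$ close to $q_{d-1}$, then $\Lambda$ large, and then $\lambda$ small. ∥
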